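# THE UPPER SLOPE AND THE SUBGRADIENTS OF A CONVEX VECTOR-VALUED MAP

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The strong slope of a convex function is the least norm of its subgradients. Ha obtained a version of this formula for the lower slope of a $K$-convex map and left the case of the upper slope open. In this paper, we compare the upper slope $U$ with the least upper slope $V$ of an operator subgradient, for continuous $K$-convex maps into a finite-dimensional space ordered by a closed pointed convex cone $K$ with nonempty interior. On domains of dimension at least two, $V\le\Gamma U$ when $K$ is simplicial, and we find the best constant $\Gamma$. For every other cone, we construct $1$-Lipschitz maps on such domains for which $U$ is arbitrarily small while $V$ stays above a positive constant. For $1$-Lipschitz maps on the $\ell_1$-plane, the best estimate valid for all order-unit norms is $V\le(1+U)/2$, whatever the non-simplicial cone. On a Euclidean space, the best estimate valid for all cones and order-unit norms is given by the Steiner point, and it tends to the trivial one as the dimension grows. For maps of one variable, a linear estimate holds exactly when $K$ is polyhedral, and a sharp square-root estimate holds for symmetric matrices.

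*Mathematics Subject Classification.* 49J52, 46A22, 46A40, 90C29.

*Key words and phrases.* Vector-valued map, slope, subgradient, simplicial cone, Steiner point.

## 1. INTRODUCTION

The strong slope of De Giorgi, Marino and Tosques [5] measures the fastest rate at which a function decreases from a point. For a continuous convex function on a Banach space, it equals the least norm of a subgradient. Many of its applications to error bounds rest on this formula, see [2].

Bednarczuk and Kruger [3] attached a lower and an upper slope to a map $f$ with values in a normed space ordered by a cone $K$. For $K$-convex maps, Ha proved that the lower slope equals a subdifferential slope away from Pareto minima [7, Theorem 3.4]. Whether the upper slope admits a similar result was left open in [7, Remark 3.1(ii)]. It was also shown that a $K$-convex map has a strong Pareto minimum wherever its upper slope vanishes [7, Theorem 5.2(i)].

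With the upper subdifferential slope defined in [7], equality already fails for a linear map (Example 2.1). We therefore ask what remains true for the subgradients of $f$ itself, that is, the operators $T$ with $T(x-\bar x)\le f(x)-f(\bar x)$ for all $x$. For a finite-dimensional range, Ha's theorem can be restated in these terms: whatever the cone, the lower slope of $f$ is the least lower slope of a subgradient (Proposition 2.2).

Let $U$ be the upper slope of $f$ at $\bar x$ and $V$ the least upper slope of a subgradient. Then $U\le V$, with equality for scalar functions and for differentiable maps. The number $V$ measures the smallest linear perturbation that makes $\bar x$ a strong Pareto minimum. An estimate of $V$ by $U$ would thus be both an upper-slope version of [7, Theorem 3.4] and a stable version of [7, Theorem 5.2(i)].

The following map shows what can go wrong. Order the symmetric $2\times2$ matrices by the positive semidefinite cone and put, for $\delta>0$,
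$$f(x_1,x_2)=\begin{pmatrix}|x_1|&x_1\\ x_1&|x_1+\delta x_2|\end{pmatrix}.$$
In the spectral norm, its upper slope at the origin is at most $\delta$. Yet every subgradient has the off-diagonal entry $x_1$, so $V\ge1$.

In this paper, we determine how far the two theorems of Ha can be carried in this direction. The range is finite-dimensional throughout, and $X$ denotes the domain.

- If $K$ is simplicial, then $V\le\Gamma U$ with an explicit constant, which is optimal when $\dim X\ge2$ (Theorem 3.1).
- If $K$ is not simplicial and $\dim X\ge2$, then $U\to0$ does not force $V\to0$, even among $1$-Lipschitz maps. On the $\ell_1$-plane, the best estimate for such maps over all order-unit norms is $V\le(1+U)/2$, for each of these cones (Theorem 4.1).
- If $X$ is Euclidean, we find the best estimate over all cones and order-unit norms. In high dimension, $V$ can be almost the Lipschitz constant while $U$ is arbitrarily small (Theorem 4.2).
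- If $X=\mathbb R$, a linear estimate holds exactly for polyhedral cones. An estimate for $1$-Lipschitz maps that vanishes with $U$ holds exactly when the order intervals depend continuously on their endpoints (Theorem 5.1). For symmetric matrices we obtain a sharp inequality (Theorem 5.2).

The closest earlier results that we know are qualitative. Bonnice and Silverman [4] and To [14] showed that the Hahn–Banach extension property characterizes the least upper bound property. Valadier [15] and Zowe [17, 18] proved the existence of subgradients, and Zowe's results cover cones that are not lattice cones. These theorems do not compare the size of a subgradient with a slope. Recent work such as [6] treats subgradients with values in function lattices, and [8] treats error bounds for scalar merit functions. The classical ideas used in our proofs are credited where they appear.

Section 2 contains the definitions and the formula for the lower slope. Sections 3 and 4 deal with simplicial and non-simplicial cones, respectively. Section 5 treats maps of one variable.

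Notations: $X\ne\{0\}$ is a real Banach space and $Y$ is a normed space of finite dimension $n$. The cone $K\subset Y$ is closed, convex and pointed, and has nonempty interior; $K^*$ is its dual cone. It is *simplicial* if it is generated by a basis of $Y$. We write $y\le z$ if $z-y\in K$, and $[y,z]$ for the order interval, which is compact. The distance to $K$ is $d_K$, and $\Delta_{-K}:=d_{-K}-d_{Y\setminus(-K)}$. For $e\in\operatorname{int}K$, the space $Y_e$ is $Y$ with the *order-unit norm* $\|y\|_e:=\min\{t\ge0\mid -te\le y\le te\}$. We put $[t]_+:=\max\{t,0\}$.

The map $f:X\to Y$ is always continuous and $K$-convex. When $\dim X\ge2$, we fix $x_0\in X$ and $\varphi,\psi\in X^*$ with
$$\|x_0\|=\|\varphi\|=\|\psi\|=\varphi(x_0)=1,\qquad \psi(x_0)=0 .$$

## 2. SLOPES AND SUBGRADIENTS

We use the slopes of [3] in the form given by [7, Theorems 3.1 and 3.2].

**Definition 2.1.** *The lower and upper slopes of $f$ at $\bar x$ are*
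$${}^-|\nabla f|(\bar x):=\limsup_{x\to\bar x}\frac{[-\Delta_{-K}(f(x)-f(\bar x))]_+}{\|x-\bar x\|},\qquad {}^+|\nabla f|(\bar x):=\limsup_{x\to\bar x}\frac{d_K(f(x)-f(\bar x))}{\|x-\bar x\|}.$$

**Example 2.1.** In [7], the upper subdifferential slope is the distance from $0$ to the Clarke or limiting subdifferential at $\bar x$ of the function $-\Delta_{-K}(f(\bar x)-f(\cdot))$. Take $X=\mathbb R$, $K=\mathbb R^2_+$, $f(x)=(x,0)$ and $\bar x=0$. This function is $\min\{x,0\}$, and both of its subdifferentials at $0$ contain $0$. The upper subdifferential slope is therefore $0$, whereas the upper slope is $1$.

**Definition 2.2.** *Let $\partial_Kf(\bar x)$ be the set of bounded linear operators $T:X\to Y$ with $T(x-\bar x)\le f(x)-f(\bar x)$ for all $x$. We put*
$$U(f,\bar x):={}^+|\nabla f|(\bar x),\qquad V(f,\bar x):=\inf\{U(T)\mid T\in\partial_Kf(\bar x)\},$$
*where $U(T)=\sup_{\|h\|\le1}d_K(Th)$ is the upper slope of $T$ at any point. For $0<\varepsilon\le1$, we put*
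$$\Phi_{X,Y}(\varepsilon):=\sup\{V(f,0)\mid f\text{ is $K$-convex and $1$-Lipschitz},\ U(f,0)\le\varepsilon\}.$$

We write $U$ and $V$ when $f$ and $\bar x$ are clear. Thus $\Phi_{X,Y}$ is the least nondecreasing function for which $V\le L\,\Phi_{X,Y}(U/L)$ holds for all $L$-Lipschitz $K$-convex maps with $U>0$.

Since $K$ is closed and pointed, there is a constant $N$ with $\|y\|\le N\max\{d_K(y),d_K(-y)\}$ for all $y$. Hence
$$U(T)\le\|T\|\le N\,U(T).\tag{1}$$
In $Y_e$ we have $d_K(y)=\min\{t\ge0\mid y\ge-te\}$, and so $U(T)=\|T\|$.

**Proposition 2.1.** *The directional derivative $p:=f'(\bar x;\cdot)$ exists and is continuous and $K$-sublinear. Moreover,*
$$U=\sup_{\|h\|\le1}d_K(p(h)),\qquad {}^-|\nabla f|(\bar x)=\sup_{\|h\|\le1}-\Delta_{-K}(p(h)),\qquad \partial_Kf(\bar x)=\{T\mid T\le p\}.$$
*In particular, $U\le V$.*

*Proof.* The functions $\lambda\circ f$, $\lambda\in K^*$, are continuous and convex, and $K^*$ spans $Y^*$. This gives the first assertion. It also shows that $(f(\bar x+th)-f(\bar x))/t$ decreases to $p(h)$ in the order of $K$ as $t\downarrow0$. The functions $d_K$ and $-\Delta_{-K}$ are continuous, positively homogeneous and order-reversing, so the three formulas follow. Finally, $T\le p$ implies $d_K(p(h))\le d_K(Th)$. □

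Part (i) of the next proposition belongs to the theory of [15, 17], and part (ii) is a reformulation of [7, Theorem 3.4]. We include a short proof.

**Proposition 2.2.**

(i) *For each $\lambda\in K^*$ and each $a\in X^*$ with $a\le\lambda\circ p$, there is $T\in\partial_Kf(\bar x)$ with $\lambda\circ T=a$. In particular, $\partial_Kf(\bar x)\neq\emptyset$.*

(ii) *We have ${}^-|\nabla f|(\bar x)=\min\{{}^-|\nabla T|(0)\mid T\in\partial_Kf(\bar x)\}$.*

*Proof.* (i) Suppose first that $\dim X<\infty$. If $p$ is differentiable at $h$, then its derivative $T$ satisfies $T\le p$ and $Th=p(h)$. Such points are dense and $\partial_Kf(\bar x)$ is compact, so an operator with these two properties exists for every $h$. The compact convex set $\lambda\circ\partial_Kf(\bar x)$ therefore has the support function $\lambda\circ p$, and it contains $a$.

In general, choose such an operator $T_F$ on each finite-dimensional subspace $F$. Since $T_Fh\in[-p(-h),p(h)]$, the net $(T_F)$ has a pointwise cluster point, which is the required operator.

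(ii) The function $\Delta_{-K}$ is sublinear and monotone [7, Proposition 2.1], so it is the support function of a compact convex set $\Lambda\subset K^*$. Put $s:={}^-|\nabla f|(\bar x)$. By the minimax theorem,
$$s=\min_{\lambda\in\Lambda}\ \sup_{\|h\|\le1}-\lambda(p(h)).$$
For a minimizing $\lambda$, the scalar sandwich theorem gives $a\le\lambda\circ p$ with $\|a\|\le s$. The operator $T$ from (i) satisfies $-\Delta_{-K}(Th)\le-a(h)\le s\|h\|$. Conversely, every $T\le p$ has lower slope at least $s$, by monotonicity. □

## 3. THE SIMPLICIAL CASE

In this section, $K=\{y\mid\lambda_i(y)\ge0,\ i=1,\dots,n\}$, where the $\lambda_i$ form a basis of $Y^*$ and $\|\lambda_i\|=1$. Let $r_1,\dots,r_n$ be the dual basis of $Y$, and put
$$k_0:=r_1+\dots+r_n,\qquad \Gamma:=d_{-K}(k_0)=d_K(-k_0).$$
For the nonnegative orthant with the Euclidean norm, $\Gamma=\sqrt n$. For an order-unit norm, $\Gamma=1$.

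**Theorem 3.1.** *If $K$ is simplicial, then $V\le\Gamma U$ for every $f$ and $\bar x$. If $\dim X\ge2$, no smaller constant has this property.*

*Proof.* We have $\lambda_i(p(h))\ge-d_K(p(h))\ge-U\|h\|$. The scalar sandwich theorem gives $a_i\in X^*$ with $a_i\le\lambda_i\circ p$ and $\|a_i\|\le U$. Then $Th:=\sum_ia_i(h)r_i$ is a subgradient, and $Th\ge-U\|h\|k_0$. Hence $U(T)\le\Gamma U$.

For the second assertion, let $\delta>0$ and put
$$f(x):=\sum_{i=1}^nf_i(x)r_i,\qquad f_i(x):=\Big|\frac{\psi(x)}{\delta}-3i\varphi(x)\Big|-\varphi(x).$$
This map is $K$-sublinear.

We first show that $U(f,0)\le1$. Suppose that $f_i(x)<0$ for some $i$. Then $s:=\varphi(x)>0$, $f_i(x)\ge-s$, and $f_j(x)\ge s$ for all $j\neq i$. Choose a unit vector $y$ with $\lambda_i(y)=1$. Since $\lambda_j(y)\ge-1$ for all $j$, we get $f(x)\ge-sy$. Thus $d_K(f(x))\le s\le\|x\|$.

Now let $T\in\partial_Kf(0)$, and choose $v$ with $\varphi(v)=0$ and $\psi(v)=1$. From $f_i(x_0+3i\delta v)=-1$ and (1) we obtain
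$$\lambda_i(Tx_0)\le-1+c\delta\,U(T)\quad(i=1,\dots,n),\qquad c:=3nN\|v\|.$$
So $Tx_0\le-(1-c\delta U(T))k_0$, which yields $U(T)\ge(1-c\delta U(T))\Gamma$. Hence $V(f,0)\ge\Gamma/(1+c\delta\Gamma)$, and we let $\delta\to0$. □

## 4. THE NON-SIMPLICIAL CASE

### 4.1. A lower bound for every cone.

We now show that simplicial cones are the only ones for which $U$ controls $V$ when $\dim X\ge2$. By $\ell_1^2$ we denote the plane with the norm $|x_1|+|x_2|$.

**Theorem 4.1.** *Suppose that $K$ is not simplicial and that $\dim X\ge2$.*

(i) *For any norm on $Y$, we have $\inf_{0<\varepsilon\le1}\Phi_{X,Y}(\varepsilon)>0$.*

(ii) *For every $\varepsilon\in\,]0,1]$,*
$$\sup_{e\in\operatorname{int}K}\Phi_{X,Y_e}(\varepsilon)\ge\frac{1+\varepsilon}2 .$$

(iii) *If $X=\ell_1^2$, equality holds in* (ii).

The proof rests on two propositions. It is classical that a non-simplicial cone fails the Riesz decomposition property $[0,k_1+k_2]=[0,k_1]+[0,k_2]$, see [1]. We need a stronger statement. For $k\in K$, let $S_k$ be the linear span of $[0,k]$.

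**Proposition 4.1.** *If $K$ is not simplicial, there are $k_1,k_2\in K$, $g\in Y^*$ and $w\in[0,k]$, where $k:=k_1+k_2$, such that*
$$g=0\ \text{ on }S_{k_1}+S_{k_2},\qquad |g|\le1\ \text{ on }[-k,k],\qquad g(w)=\tfrac12 .$$

*Proof.* We always have $S_{k_1}+S_{k_2}\subset S_{k_1+k_2}$. Suppose that equality holds for all $k_1,k_2\in K$.

The cone is generated by its extreme rays. We can therefore choose a basis $r_1,\dots,r_n$ of generators of extreme rays, and a generator $r_0=\sum_i\alpha_ir_i$ of a further extreme ray. Then
$$r_0+\sum_{\alpha_i<0}|\alpha_i|r_i=\sum_{\alpha_i>0}\alpha_ir_i=:z .$$
Since $S_{r_i}=\mathbb Rr_i$, our supposition gives $S_z=\operatorname{span}\{r_i\mid\alpha_i>0\}$. But $S_z$ also contains every $r_i$ with $\alpha_i<0$. By linear independence, no $\alpha_i$ is negative. This contradicts the extremality of $r_0$.

So there are $k_1,k_2\in K$ and a functional $g$ that vanishes on $S_{k_1}+S_{k_2}$ but not on $[0,k]$. Since $g(k)=0$, the symmetry $y\mapsto k-y$ of $[0,k]$ changes the sign of $g$. We normalize $g$ so that its maximum on $[0,k]$ is $1/2$, and let $w$ be a maximizer. The bound on $[-k,k]=2[0,k]-k$ follows. □

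The value $1/2$ is the largest possible, because the centre $k/2$ always belongs to $[0,k_1]+[0,k_2]$.

Fix $k_1,k_2,g,w$ as above. For $0\le u<1$ and $\delta\ne0$, put $w_u:=(1+u)w-uk$ and
$$f_{u,\delta}(x):=(1-u)\Big([\varphi(x)]_+k_1+[\varphi(x)+\delta\psi(x)]_+k_2\Big)-\varphi(x)w_u .$$
This map is $K$-sublinear and piecewise linear.

**Proposition 4.2.** *The map $f=f_{u,\delta}$ has the following properties.*

(i) *$f(x)-f(x')\in(1+|\delta|)\|x-x'\|\,[-k,k]$ for all $x,x'\in X$.*

(ii) *$f(x)\ge-(u+|\delta|)\|x\|k$ for all $x\in X$.*

(iii) *Every $T\in\partial_Kf(0)$ satisfies $Tx_0\in S_k$ and $g(Tx_0)=-(1+u)/2$.*

*Proof.* Both $w_u$ and $(1-u)k-w_u=k-(1+u)w$ belong to $[-uk,k]$.

(i) For suitable $\theta_1,\theta_2\in[0,1]$, the difference $f(x)-f(x')$ equals
$$\varphi(x-x')\big((1-u)(\theta_1k_1+\theta_2k_2)-w_u\big)+\delta\psi(x-x')(1-u)\theta_2k_2 .$$
The vector multiplying $\varphi(x-x')$ lies in $[-w_u,(1-u)k-w_u]\subset[-k,k]$. The vector multiplying $\delta\psi(x-x')$ lies in $[0,k]$.

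(ii) With $s:=\varphi(x)$, we have
$$f(x)\ge(1-u)[s]_+k-sw_u-|\delta|\|x\|k .$$
The sum of the first two terms is $s((1-u)k-w_u)$ if $s\ge0$, and $|s|w_u$ if $s<0$. In both cases it is at least $-u|s|k$.

(iii) The functionals $\xi_1:=\varphi$ and $\xi_2:=\varphi+\delta\psi$ are linearly independent. Choose $z_1,z_2\in X$ biorthogonal to them. The operator $Rx:=Tx+\varphi(x)w_u$ satisfies
$$Rx\le[\xi_1(x)]_+k_1+[\xi_2(x)]_+k_2 .$$
Taking $x=\pm z_j$ gives $Rz_j\in[0,k_j]$. Since $K$ is pointed, $R$ vanishes on $\ker\xi_1\cap\ker\xi_2$. The range of $R$ therefore lies in $S_{k_1}+S_{k_2}$. It remains to note that $Tx_0=Rx_0-w_u$, that $w_u\in S_k$, and that $g(w_u)=(1+u)/2$. □

*Proof of Theorem 4.1.* (i) Let $M$ be the maximum of the norm on $[-k,k]$, and let $0<\delta\le1$. By Proposition 4.2 and (1), the map $f_{0,\delta}/(2M)$ is $1$-Lipschitz and satisfies, at the origin,
$$U\le\delta/2,\qquad V\ge\frac1{4MN\|g\|}.$$

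(ii) Fix $e_0\in\operatorname{int}K$ and put $e:=k+\eta e_0$ with $\eta>0$. The compact sets $S_k\cap[-e,e]$ decrease to $[-k,k]$ as $\eta\downarrow0$. Hence the maximum $\gamma_\eta$ of $|g|$ on $S_k\cap[-e,e]$ tends to $1$.

Take $0\le u<\varepsilon$ and $0<\delta\le\varepsilon-u$. By Proposition 4.2, the map $f_{u,\delta}/(1+\delta)$ is $1$-Lipschitz into $Y_e$ and satisfies, at the origin,
$$U\le\varepsilon,\qquad V\ge\frac{1+u}{2\gamma_\eta(1+\delta)} .$$
Let $\eta\to0$, $\delta\to0$ and $u\to\varepsilon$.

(iii) We use the fact that a compact convex set in the plane contains the centre of its bounding rectangle. Let $f:\ell_1^2\to Y_e$ be $1$-Lipschitz with $U(f,0)\le\varepsilon$, and let $v_1,v_2$ be the standard basis. Define $T$ by
$$Tv_i:=\tfrac12\big(p(v_i)-p(-v_i)\big),\qquad i=1,2 .$$
For $h=h_1v_1+h_2v_2$ with $h_1,h_2\ge0$, sublinearity gives
$$p(h)\ge h_1p(v_1)-h_2p(-v_2),\qquad p(h)\ge h_2p(v_2)-h_1p(-v_1).$$
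Averaging these inequalities, we get $p(h)\ge Th$. The other quadrants are handled by replacing $v_i$ with $-v_i$, which does not change $T$. So $T$ is a subgradient. Since $-\varepsilon e\le p(\pm v_i)\le e$, we have $\|T\|=\max_i\|Tv_i\|_e\le(1+\varepsilon)/2$. □

Theorems 3.1 and 4.1 give the following characterization.

**Corollary 4.1.** *Let $\dim X\ge2$. The following assertions are equivalent.*

(i) *$K$ is simplicial.*

(ii) *There is a constant $C$ such that $V\le CU$ for all $f$ and $\bar x$.*

(iii) *$\Phi_{X,Y}(\varepsilon)\to0$ as $\varepsilon\to0$.*

*Moreover, $V=U$ for all $f$ and $\bar x$ if and only if $K$ is simplicial and $\Gamma=1$.*

**Example 4.1.** Let $\mathbb S^m$, $m\ge2$, be the space of symmetric $m\times m$ matrices with the positive semidefinite cone and the spectral norm, which is $\|\cdot\|_I$. In Proposition 4.1 we may take $k_1=\operatorname{diag}(1,0,\dots,0)$, $k_2=I-k_1$ and $g(y)=y_{12}$. Then $k=I$ is an interior point, so the proof works with $e=I$. It gives
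$$\Phi_{\ell_1^2,\mathbb S^m}(\varepsilon)=(1+\varepsilon)/2 .$$

**Example 4.2.** For every non-simplicial cone, the failure can be seen along a sequence of points of a single map on $\mathbb R^2$. Let $\theta(t):=e^{-t^2}t^5\sin(1/t)$, with $\theta(0):=0$, and choose $c$ with $|\theta''|\le2c$. Put
$$f(x):=[x_1]_+k_1+\max\{x_1+\theta(x_2)+cx_2^2,\ cx_2^2\}\,k_2-x_1w .$$
This map is $K$-convex. For $t_j:=1/(j\pi)$ we have $\theta(t_j)=0$ and $0\ne\delta_j:=\theta'(t_j)\to0$. With $x_0=(1,0)$ and with $\varphi,\psi$ the two coordinates, the directional derivative of $f$ at $(0,t_j)$ is
$$h\mapsto f_{0,\delta_j}(h)+2ct_jh_2k_2 .$$
By Proposition 4.2, $U(f,(0,t_j))\to0$, while $V(f,(0,t_j))\ge1/(2N\|g\|)$ for all $j$.

**Remark 4.1.** Moving the base point does not help. Since $f_{u,\delta}$ is $K$-sublinear, each of its subgradients at any point is also a subgradient at the origin. The lower bounds above therefore apply to all of its subgradients.

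### 4.2. The Euclidean case.

Let $X=\mathbb R^d$, $d\ge2$, carry the Euclidean norm $|\cdot|$, and let $\nu$ be the uniform probability measure on the unit sphere. For a nonempty compact convex set $C$ with support function $h_C$, the *Steiner point* is
$$s(C):=d\int h_C(v)\,v\,d\nu(v)=\mathbb E\,\nabla h_C(G),$$
where $G$ is a standard Gaussian vector. The second expression comes from integration by parts, and it shows that $s(C)\in C$.

Let $\mathcal C_\varepsilon$ be the family of such sets that lie in the unit ball and meet the closed ball of radius $\varepsilon$ about the origin. Equivalently, $-\varepsilon\le h_C\le1$ on the sphere. Put
$$s_d(\varepsilon):=\sup_{C\in\mathcal C_\varepsilon}|s(C)| .$$

**Theorem 4.2.** *For $0<\varepsilon\le1$, we have*
$$\sup_{Y,K,e}\Phi_{\mathbb R^d,Y_e}(\varepsilon)=s_d(\varepsilon),$$
*where the supremum is over all finite-dimensional spaces, cones and order units. Moreover, $s_d(\varepsilon)\to1$ as $d\to\infty$, uniformly in $\varepsilon$.*

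The lower bound is obtained by averaging over the orthogonal group. This is a standard way to prove extremal properties of the Steiner point; see [12, 13] for its role as a selection.

*Proof.* *Upper bound.* Let $f:\mathbb R^d\to Y_e$ be $1$-Lipschitz with $U(f,0)\le\varepsilon$, and put
$$Th:=d\int\langle h,v\rangle\,p(v)\,d\nu(v).$$
If $\lambda\in K^*$ and $\lambda(e)=1$, then $\lambda\circ p=h_C$ for some $C\in\mathcal C_\varepsilon$, and $\lambda\circ T=\langle s(C),\cdot\rangle\le\lambda\circ p$. These functionals determine both the order and the norm of $Y_e$. Hence $T\le p$ and $\|T\|\le s_d(\varepsilon)$.

*Lower bound.* Let $\mathcal P_m$, $m\ge1$, be the space of restrictions to the sphere of polynomials of degree at most $m$. Put
$$Z:=\mathbb R\oplus\mathcal P_m,\qquad \Lambda:=\{(1,h_C)\mid C\in\mathcal C_\varepsilon,\ h_C\in\mathcal P_m\}.$$
The set $\Lambda$ is compact, convex and invariant under the action $\rho(t,h):=(t,h\circ\rho^{-1})$ of $O(d)$. It spans $Z$, because every function sufficiently close to the constant $1/2$ in the $C^2$-norm is the support function of a set in $\mathcal C_\varepsilon$.

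Let $Y:=Z^*$, let $K$ consist of the functionals that are nonnegative on $\Lambda$, and let $e(t,h):=t$. Then $K$ is closed and pointed, $e\in\operatorname{int}K$, and $\|y\|_e=\max_\Lambda|y|$. Define $f:\mathbb R^d\to Y$ by $f(0):=0$ and
$$f(x)(t,h):=|x|\,h(x/|x|).$$
At $(1,h_C)\in\Lambda$, this takes the value $h_C(x)$. So $f$ is $K$-sublinear and $1$-Lipschitz, and $U(f,0)\le\varepsilon$.

Let $T\in\partial_Kf(0)$, and let $\sigma:Z\to\mathbb R^d$ be its adjoint. Then
$$\sigma(1,h_C)\in C\quad\text{and}\quad|\sigma(1,h_C)|\le\|T\|\qquad\text{for all }(1,h_C)\in\Lambda.\tag{2}$$
The Haar average $\bar\sigma(z):=\int_{O(d)}\rho^{-1}\sigma(\rho z)\,d\rho$ also satisfies (2), and it commutes with $O(d)$. In particular, $\bar\sigma(1,0)=0$.

Write $\bar\sigma(0,h)=\int h\kappa\,d\nu$ with a unique $\kappa\in\mathcal P_m^d$. Equivariance gives $\kappa(\rho v)=\rho\kappa(v)$. Thus $\kappa(v)$ is fixed by the stabilizer of $v$, and $\kappa(v)=cv$ for a constant $c$. Applying the first part of (2) to a singleton $\{a\}$ with $|a|=\varepsilon$, we find $c=d$. Therefore $\bar\sigma(1,h_C)=s(C)$, and
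$$V(f,0)\ge\max\{|s(C)|\mid(1,h_C)\in\Lambda\}.\tag{3}$$

Any $C\in\mathcal C_\varepsilon$ can be approximated by bodies whose support functions are smooth, satisfy $-\varepsilon<h<1$, and have positive radii of curvature. To see this, smooth $h_C$ by averaging over rotations close to the identity, and then take a convex combination with the ball of radius $1/2$. These properties survive approximation by polynomials in the $C^2$-norm. Since $s(C)$ depends continuously on $h_C$, the right-hand side of (3) tends to $s_d(\varepsilon)$ as $m\to\infty$.

*The limit.* For $0<\beta<1$, let $C$ be the convex hull of the origin and the set $\{(\beta,z)\mid|z|\le\sqrt{1-\beta^2}\}$. It belongs to every $\mathcal C_\varepsilon$. With $G=(G_1,G')$, the first coordinate of $s(C)$ is
$$\beta\,\mathbb P\big(\beta G_1+\sqrt{1-\beta^2}\,|G'|>0\big),$$
which tends to $\beta$ as $d\to\infty$. Since $\beta$ is arbitrary and $s_d(\varepsilon)\le1$, the assertion follows. □

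## 5. MAPS OF ONE VARIABLE

The constructions of Section 4 need two independent directions, and the answer on the line is different.

Let $X=\mathbb R$, and let $a$ and $b$ be the right and left derivatives of $f$ at $\bar x$. Then $b\le a$, and the subgradients are the maps $t\mapsto ty$ with $y\in[b,a]$. By Proposition 2.1 and (1),
$$U=\max\{d_K(a),d_K(-b)\},\qquad V\le d(0;[b,a])\le NV.\tag{4}$$
Every pair $b\le a$ occurs, namely for $f(x)=xb+[x]_+(a-b)$ at $\bar x=0$. The Lipschitz constant of this map is $\max\{\|a\|,\|b\|\}$.

We call $K$ *stable* if, whenever $k_j\to k$ in $K$ and $w\in[0,k]$, there are $w_j\in[0,k_j]$ with $w_j\to w$. This is the conic form of the property of convex sets studied in [10].

**Theorem 5.1.** *Let $X=\mathbb R$.*

(i) *There is a constant $C$ such that $V\le CU$ for all $f$ and $\bar x$ if and only if $K$ is polyhedral.*

(ii) *We have $\Phi_{\mathbb R,Y}(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $K$ is stable.*

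Part (i) is in the spirit of the characterization of polyhedra by Walkup and Wets [16]. Their condition involves all families of parallel sections, whereas ours involves order intervals only.

*Proof.* (i) Let $K=\{y\mid\lambda_i(y)\ge0,\ i=1,\dots,m\}$ with $\|\lambda_i\|=1$. The interval $[b,a]$ is the solution set of the consistent system $\lambda_i(b)\le\lambda_i(y)\le\lambda_i(a)$. The origin violates each of these inequalities by at most $U$. By Hoffman's theorem [9], the distance to the solution set of a consistent system is at most the largest violation times a constant that depends only on the functionals. Hence $V\le CU$.

Now suppose that $K$ is not polyhedral. Take a compact base $\{y\in K\mid\lambda_0(y)=1\}$. It has infinitely many extreme points. We can therefore choose extreme points $r_j\to r$, with $r_j\ne r$, such that
$$(r_j-r)/\delta_j\to v,\qquad\text{where }\delta_j:=\|r_j-r\| .$$
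The convex function $t\mapsto d_K(r+tv)$ vanishes at $0$ and is $o(\delta_j)$ at $t=\delta_j$. Hence it is $o(t)$ as $t\downarrow0$.

Put $a:=2r_j-r$ and $b:=-r$. Since $a=r+2\delta_jv+o(\delta_j)$, we have $U=o(\delta_j)$. On the other hand, the extremality of $r_j$ gives
$$[b,a]=\{tr_j-r\mid0\le t\le2\}.$$
For $y=tr_j-r$ we have $\lambda_0(y)=t-1$, and so
$$\delta_j\le\|y\|+|t-1|\,\|r_j\|\le(1+\|\lambda_0\|\,\|r_j\|)\|y\| .$$
By (4), $V\ge c\delta_j$ with $c>0$ independent of $j$. No linear estimate can hold.

(ii) If $K$ is not stable, there are $k_j\to k$ in $K$ and $w\in[0,k]$ with $d(w;[0,k_j])\ge c>0$. The pairs $a_j:=k_j-w$, $b_j:=-w$ are bounded and satisfy $U\le\|k_j-k\|$ and $V\ge c/N$. After a fixed rescaling, they show that $\Phi_{\mathbb R,Y}$ is bounded away from zero.

Conversely, let $K$ be stable. Consider pairs $b_j\le a_j$ in the unit ball for which $U\to0$. Along a subsequence, $a_j\to a\in K$ and $b_j\to b\in-K$. Since $-b\in[0,a-b]$, there are $w_j\in[0,a_j-b_j]$ with $w_j\to-b$. Then $b_j+w_j\in[b_j,a_j]$ and $b_j+w_j\to0$. So $V\to0$ along this subsequence, which proves the assertion. □

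**Example 5.1.** Let $K\subset\mathbb R^4$ be the cone over the convex hull of the circle $\{(\cos t-1,\sin t,0)\}$ and the points $(0,0,\pm1)$. The points of the circle other than the origin are extreme, and they accumulate at the origin, which is not extreme. The order intervals of the corresponding points of $K$ are segments, while that of their limit is two-dimensional. So $K$ is not stable, and $U$ fails to control $V$ even for $1$-Lipschitz maps of one variable.

For symmetric matrices, the estimate can be made exact and independent of their size.

**Theorem 5.2.** *Let $X=\mathbb R$, let $Y=\mathbb S^m$ be as in Example 4.1, and put $\ell:=\|a-b\|/2$. Then*
$$V\le\sqrt{U(U+\ell)} ,$$
*and equality occurs for every pair of values $U,\ell\ge0$. Consequently,*
$$\sqrt\varepsilon\le\Phi_{\mathbb R,\mathbb S^m}(\varepsilon)\le\sqrt{\varepsilon(1+\varepsilon)} .$$

*Proof.* If $U=0$, then $0\in[b,a]$. If $\ell=0$, then $V=U$. So we may assume that $U,\ell>0$.

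Put $H:=(a-b)/2\ge0$ and $W:=(a+b)/2$. The inequalities $a\ge-UI$ and $b\le UI$ say that $\pm W\le H+UI$. We use a factorization familiar from the theory of $C^*$-algebras, see [11, Section 1.4]. Put
$$A:=(H+UI)^{1/2},\qquad B:=H^{1/2},\qquad Q:=A^{-1}WA^{-1}.$$
Then $\|Q\|\le1$ and $\pm BQB\le H$. Hence $y:=W-BQB=AQA-BQB$ belongs to $[W-H,W+H]=[b,a]$.

Let $v$ be a unit vector and $\mu:=\langle Hv,v\rangle$. Since $Q$ is symmetric,
$$\langle yv,v\rangle=\langle Q(A-B)v,(A+B)v\rangle .$$
The matrices $A$ and $B$ commute, and $0\le H\le\ell I$ gives $AB\ge\sqrt{1+U/\ell}\,H$. Therefore
$$\begin{aligned}\langle yv,v\rangle^2&\le|(A-B)v|^2\,|(A+B)v|^2=(2\mu+U)^2-4\langle ABv,v\rangle^2\\&\le U^2+4U\mu\Big(1-\frac\mu\ell\Big)\le U^2+U\ell .\end{aligned}$$
This proves the inequality.

For the case of equality, take any $U,\ell\ge0$, put $c:=\sqrt{U(U+\ell)}$, and let
$$a:=\begin{pmatrix}\ell&c\\c&0\end{pmatrix},\qquad b:=\begin{pmatrix}-\ell&c\\c&0\end{pmatrix},$$
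completed by zeros if $m>2$. The $2\times2$ blocks of $a$ and $-b$ have the eigenvalues $U+\ell$ and $-U$. So the upper slope is $U$ and the Lipschitz constant is $U+\ell$. Since $a-b$ has rank one, every element of $[b,a]$ has the off-diagonal entry $c$. Hence $V\ge c$.

Finally, the choice $U=\varepsilon$, $\ell=1-\varepsilon$ gives the lower bound for $\Phi_{\mathbb R,\mathbb S^m}$. The upper bound holds because $\ell\le1$ for a $1$-Lipschitz map. □

**Remark 5.1.** For symmetric matrices, the best estimate is thus asymptotic to $\sqrt\varepsilon$ on the line and equal to $(1+\varepsilon)/2$ on $\ell_1^2$. We have not determined $\Phi_{X,Y}$ for each individual cone and norm: the exact values in Theorems 4.1(iii) and 4.2 are suprema over the families stated there.
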